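# From trees to excluded minors: classifying scalable shortest-path masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski et al. (2022) showed that low-rank attention can absorb any mask with a fast matrix-vector product, and asked which masks $[f(\mathrm{dist}(i,j))]$ have one. We settle the graph side of this question for all minor-closed classes. On unweighted graphs excluding a fixed minor, every $f$ is tractable. On weighted graphs excluding a fixed minor, every $f$ that is tractable on stars remains tractable. In particular, exponential, rational and local-window masks on $L$ tokens cost $\tilde O(L^{3/2})$ operations, whichever minor is excluded. If no minor is excluded, only constant functions are tractable. The main step is a structural theorem: the distance matrix of a weighted minor-free graph splits into blocks whose shortest paths share a vertex, with each vertex in $\tilde O(\sqrt L)$ blocks. This is optimal up to logarithms. Our bounds count operations per product, after one-time preprocessing.

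## 1. Introduction & Related Work

Masks let a Transformer use the topology of its input. Choromanski et al. (2022) proved that if a mask can be applied to a vector in time $T$, then masked low-rank attention with $m$ features and value dimension $d_V$ takes time $O((T+L)md_V)$. They gave fast products for shortest-path masks on grids and trees, suggested low treewidth as a next case, and left the general problem open:

*For which graphs and which functions $f$ can the matrix $[f(\mathrm{dist}(i,j))]$ be applied in sub-quadratic time?*

Exact methods were later found for unweighted graphs of bounded connected treewidth (Choromanski et al., 2023), and for rational and related functions on weighted trees (Choromanski et al., 2024). The bounded-genus method of Choromanski et al. (2026) approximates the metric by one of small treewidth.

Distance statistics have a related literature. Cabello & Knauer (2009) handle bounded treewidth by orthogonal range searching. For planar graphs, Cabello (2019) used Voronoi diagrams to compute the diameter and the sum of distances in time $\tilde O(L^{11/6})$. The diameter bound was lowered to $\tilde O(L^{5/3})$ by Gawrychowski et al. (2021) and to $\tilde O(L^{3/2})$ by Zheng & Prigan (2026), whose envelope technique computes maxima rather than sums. VC-dimension methods reach all minor-free graphs (Le & Wulff-Nilsen, 2024) and speed up products with preprocessed Boolean matrices (Anand et al., 2025), but their exponents approach 2 as the excluded minor grows.

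This paper makes three contributions:

1. We classify the tractable pairs of a minor-closed class and a function (Sec. 3). The answer is explicit for unweighted graphs. For weighted graphs it reduces to a condition on $f$ that involves no graph.
2. We show that every weighted minor-free graph has a *hub partition* of load $\tilde O(\sqrt L)$ (Sec. 3.1, Sec. 4). The excluded minor affects only constants and logarithmic factors.
3. We determine the optimal load for every minor-closed class. Up to logarithms it is $1$, $\sqrt L$ or $L$ (Sec. 5).

We use two ideas from the planar literature. A Voronoi cell can be tested on intervals of a tree preorder (Gawrychowski et al., 2021; Zheng & Prigan, 2026), and crossing shortest paths constrain distances to a face (Li & Parter, 2019; Zheng & Prigan, 2026). We combine them in an argument that uses both ends of a shortest path and remains valid in the presence of vortices. Full proofs are in the Appendix.

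## 2. Preliminaries

An input graph $G$ is connected and undirected, with $L$ vertices, positive edge lengths and shortest-path distance $d$. It is *unweighted* if all lengths are 1. Its mask is $\mathbf M(G,f)=[f(d(a,b))]_{a,b}$, where $f:[0,\infty)\to\mathbb R$ is arbitrary. A vertex set *separates* $(a,b)$ if it meets every $a$–$b$ path, endpoints included.

A class of graphs is *minor-closed* if it is closed under deletions and edge contractions. It is *proper* if it omits some graph. Constants may depend on the class and on $f$, and $\tilde O$ hides a factor $\log^{O(1)}L$.

**Definition 2.1 (tractability).** The *cost* of a matrix $\mathbf M$ is the least number of operations $(u,v)\mapsto\lambda u+\mu v$ in a straight-line program computing $\mathbf x\mapsto\mathbf{Mx}$. The program and its real constants may depend on $\mathbf M$. A pair $(\mathcal G,f)$ is *tractable* if, for some $\varepsilon>0$, the masks $\mathbf M(G,f)$ with $G\in\mathcal G$ have cost $O(L^{2-\varepsilon})$.

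**Definition 2.2 (Hankel exponent).** A function $f$ *admits exponent* $\gamma\in[1,2]$ if all matrices $[f(x_i+y_j)]_{i,j\le n}$ with $x_i,y_j>0$ have cost $O(n^\gamma\log^{O(1)}n)$.

The case $\gamma=1$ corresponds to the *cordial* functions of Choromanski et al. (2024).

## 3. Excluding a minor is what it takes

**Theorem 3.1 (classification).** *Let $\mathcal G$ be minor-closed and contain arbitrarily large connected graphs.*

1. *For unweighted graphs, $(\mathcal G,f)$ is tractable if and only if $\mathcal G$ is proper or $f$ is constant on $\{1,2,\dots\}$.*
2. *For weighted graphs, $(\mathcal G,f)$ is tractable if and only if $f$ is constant on $(0,\infty)$, or $\mathcal G$ is proper and $f$ admits an exponent $\gamma<2$.*

### 3.1 Hub partitions

**Definition 3.2.** A *hub partition* of a set of vertex pairs is a partition into blocks $A\times B$, each having a vertex $c$ with
$$d(a,b)=d(a,c)+d(c,b)\qquad\text{for all }a\in A,\ b\in B.$$
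Its *load* is the largest number of blocks for which $A\cup B$ contains any one vertex.

**Theorem 3.3 (hub partitions).** *Let $G$ be a weighted graph in a proper minor-closed class.*

1. *The set of all pairs has a hub partition of load $\tilde O(\sqrt L)$.*
2. *The pairs separated by any given $r$ vertices have a hub partition of load $\tilde O(r^2)$.*

On each block the mask has the form $[f(x_i+y_j)]$. We compute $\mathbf{Mx}$ by multiplying with each block and adding the results.

**Theorem 3.4 (fast masks).** *Let $G$ lie in a proper minor-closed class. If $f$ admits exponent $\gamma$, then $\mathbf M(G,f)$ has cost $\tilde O(L^{1+\gamma/2})$. If $G$ is unweighted, then $\mathbf M(G,f)$ has cost $\tilde O(L^{15/8})$, uniformly over all $f$.*

**Exponential and rational masks:** Finite sums of terms $z^je^{\lambda z}$ give blocks of bounded rank, so they admit exponent 1. So do rational functions (Choromanski et al., 2024). Masked attention then takes $\tilde O(L^{3/2}md_V)$ operations.

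**Local attention:** Multiplying $f$ by $\mathbf 1[z\le\theta]$ preserves its exponent, by Lemma 4.1 applied to the comparison of $x_i$ with $\theta-y_j$. Windowed versions of these masks therefore obey the same bound.

**Preprocessing:** The partition does not depend on $f$, so it can be reused while $f$ is learned. Given the decomposition in Theorem 4.5, our construction takes polynomial time. We do not claim that this preprocessing is sub-quadratic.

## 4. Locating hubs with a few comparisons

### 4.1 Probes

Consider sets of rows and columns, each of size $L^{O(1)}$. A *probe* assigns a value $u(a)$ to each row and a value $v(b)$ to each column. The values come from an ordered set of size $L^{O(1)}$, stored in a balanced binary search tree.

The *outcome* on $(a,b)$ is the lowest common ancestor $\mathrm{mid}(u(a),v(b))$, together with the comparison of each value to it. This ancestor lies weakly between the two values. The outcome tells which value is larger, and reveals the value when they are equal.

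**Lemma 4.1.** *Make $O(1)$ probes, each chosen from the earlier outcomes. The pairs with a given sequence of outcomes form a product set. Each row and each column occurs in $\tilde O(1)$ of these sets.*

### 4.2 Planar charts

**Definition 4.2 (chart).** Let $S$ be an ordered set of *hubs*. A *chart* is a digraph with nonnegative lengths, drawn without crossings in a disk, together with real numbers $e(c,q)$ for $c\in S$ and ports $q$. The *ports* are the vertices on the boundary circle, numbered $1,2,\dots$ in order. Each port has no incoming arc and one outgoing arc. The remaining vertices, called *inner*, induce a strongly connected graph.

Write $\delta$ for distance in the chart, and put
$$h(c,z)=\min_q\big(e(c,q)+\delta(q,z)\big).$$
Given weights $\omega\in\mathbb R^S$, hub $x$ *beats* hub $c$ at $z$ if $\omega_x+h(x,z)<\omega_c+h(c,z)$, with ties broken by the order of $S$. The *winner* at $z$ beats all other hubs. A chart is *$\tau$-tame* if, for every $\omega$, the ports split into at most $\tau$ intervals with $O(1)$ winners each.

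Tameness allows winners to interleave arbitrarily within an interval. This is what happens along a vortex.

**Lemma 4.3 (records).** *In a $\tau$-tame chart, each hub $c$ has a linear order $\prec_c$ of the inner vertices and a map $r_c$ from vertices to ports, such that the following holds. For every $\omega$ there are $O(\tau)$ records. A record consists of a hub $c$, an interval $I$ of $\prec_c$, a list $N\ni c$ of $O(1)$ hubs, and ports $j_1,j_2$. With $\varphi_s(b)=\delta(s,b)-h(c,b)$, the records satisfy:*

- **(R1)** *Records with the same hub have disjoint intervals, which cover all inner vertices won by that hub.*
- **(R2)** *If $b\in I$ is not won by $c$, then a hub in $N$ beats $c$ at $b$.*
- **(R3)** *If $b\in I$ and a hub $x$ beats every hub of $N$ at $b$, then some port*
$$p\in\{1,\ \mathrm{mid}(j_1,r_x(b)),\ \mathrm{mid}(j_2,r_x(b))\}$$
*satisfies $\varphi_p(b)<\varphi_p(b')$ for every $b'\in I$ won by $c$.*

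For inner vertices $a,b$, let $w(a,b)$ be the hub minimizing $h(c,a)+h(c,b)$, with the same tie-breaking.

**Lemma 4.4 (Chart Lemma).** *In a $\tau$-tame chart with $L^{O(1)}$ vertices and hubs, the pairs of inner vertices split into product sets on which $w$ is constant, with each vertex in $\tilde O(\tau)$ of them.*

*Sketch of the proof:* To test a hub $c$, both endpoints bring a record. Consider the best hub in their two lists. If it is in both lists, one probe compares it with $c$. If it is in only one, then (R3) refutes $c$ through a port that a probe makes known to both.

### 4.3 Surfaces, vortices and apices

Let $G_0$ be drawn on a surface. Take a disk that meets $G_0$ only in vertices $z_1,\dots,z_s$, lying in this order on its boundary. A *vortex* on this disk is a union of complete graphs on *bags* $Y_{z_i}\ni z_i$. Each of its vertices lies in a consecutive run of bags, and it meets $G_0$ only in $z_1,\dots,z_s$.

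**Theorem 4.5 (Robertson & Seymour, 2003; in the form of Diestel et al., 2012).** *For each proper minor-closed class there is a constant $\alpha$ such that every $G$ in the class has a rooted tree-decomposition in which each part $U$ has the following structure.*

- *For some $Z\subseteq U$ with $|Z|\le\alpha$, the graph $G[U]-Z$ is a spanning subgraph of the union of a graph $G_0$, drawn on a surface of Euler genus at most $\alpha$, and at most $\alpha$ disjoint vortices on disjoint disks, with bags of size at most $\alpha$.*
- *The intersection of $U$ with the part of any child lies in the union of $Z$ with one bag, or with one vertex, edge or triangular face of $G_0$.*

Fix a part $U$. Add to $Z$ the intersection of $U$ with its parent's part. Also add the vertices of the vortices with $s\le3$, and discard those vortices. We still have $|Z|=O(1)$.

For each remaining disk, draw the cycle $z_1\dots z_s$ on its boundary and delete its interior. Triangulate all non-triangular faces, using $O(L)$ new vertices and allowing parallel edges but no loops. This gives a triangulation $T$ of a connected surface with boundary $\partial T$ and bounded Euler characteristic $\chi$. Let $\hat G$ be $T$ together with the vortices.

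Call the faces of $T$ and the bags *gates*, and call the components of $G-U$ *branches*. Give each $v\in V(G)$ a gate $\Gamma_v$:

- For $v\in U\setminus Z$, choose a gate containing $v$.
- For all vertices of a branch, choose one gate containing the branch's neighbours outside $Z$.
- For $v\in Z$, choose any gate.

**Lemma 4.6.** *Split the faces of $T$ into at most four classes, each connected in the dual graph. Let $C_0$ be the set of vertices lying on faces of two classes. Let $C_1$ be any set of at least two vertices of $T$, and put $C=C_0\cup C_1$. Let $S$ consist of the vertices of $G$ that lie in $C$ or in a bag $Y_z$ with $z\in C$. Then the pairs separated in $G$ by $S\cup Z$ have a hub partition of load $\tilde O(|C|\,|C_1|)$.*

*Sketch of the proof:* Cut the surface into disks along the class boundaries and $O(|C_1|)$ shortest paths. These disks form a chart. If too many winners alternated along a vortex or a cut, we would obtain a dense minor, so the chart is tame.

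## 5. Further results & open questions

Hub partitions sort minor-closed classes into three types.

**Theorem 5.1.** *For a minor-closed class $\mathcal G$, the worst-case optimal load over weighted graphs with at most $L$ vertices is:*

1. *$\tilde O(1)$ if $\mathcal G$ omits a planar graph;*
2. *$\Omega(\sqrt L)$ and $\tilde O(\sqrt L)$ if $\mathcal G$ is proper and contains all planar graphs;*
3. *$\Theta(L)$ if $\mathcal G$ contains all graphs.*

The first case is essentially due to Cabello & Knauer (2009). The lower bound in the second uses a weighted grid in the manner of Gavoille et al. (2004).

The optimality statement concerns hub partitions. It does not rule out other programs of cost below $L^{3/2}$. We also leave the following question open:

*Can the partition of Theorem 3.3 be constructed in time $\tilde O(L^{3/2})$ for every excluded minor?*

Directed graphs, and an analytic description of the functions admitting an exponent below 2, are not treated here.

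## 6. Conclusion

Among minor-closed classes, excluding a minor is exactly what makes non-constant shortest-path masks tractable. Once a minor is excluded, every function is tractable on unweighted graphs, and the only obstruction on weighted graphs already appears on stars.

## References

- Alon, Seymour, Thomas. A separator theorem for nonplanar graphs. *JAMS*, 1990.
- Anand, van den Brand, McCarty. The structural complexity of matrix-vector multiplication. *NeurIPS*, 2025.
- Awerbuch. Complexity of network synchronization. *JACM*, 1985.
- Cabello. Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs. *ACM TALG*, 2019.
- Cabello, Knauer. Algorithms for graphs of bounded treewidth via orthogonal range searching. *Comput. Geom.*, 2009.
- Choromanski et al. From block-Toeplitz matrices to differential equations on graphs: towards a general theory for scalable masked Transformers. *ICML*, 2022.
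- Choromanski et al. Efficient graph field integrators meet point clouds. *ICML*, 2023.
- Choromanski et al. Fast tree-field integrators: from low displacement rank to topological Transformers. *NeurIPS*, 2024.
- Choromanski, Long, Parashar, Saha. Near-linear time generalized Sinkhorn algorithms for bounded genus graphs. arXiv:2605.09782, 2026.
- Diestel, Kawarabayashi, Müller, Wollan. On the excluded minor structure theorem for graphs of large tree-width. *JCTB*, 2012.
- Eppstein. Dynamic generators of topologically embedded graphs. *SODA*, 2003.
- Gavoille, Peleg, Pérennes, Raz. Distance labeling in graphs. *J. Algorithms*, 2004.
- Gawrychowski, Kaplan, Mozes, Sharir, Weimann. Voronoi diagrams on planar graphs, and computing the diameter in deterministic $\tilde O(n^{5/3})$ time. *SICOMP*, 2021.
- Joret, Wood. Complete graph minors and the graph minor structure theorem. *JCTB*, 2013.
- Kolman. Approximating spanning tree congestion on graphs with polylog degree. *IWOCA*, 2024.
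- Le, Wulff-Nilsen. VC set systems in minor-free (di)graphs and applications. *SODA*, 2024.
- Li, Parter. Planar diameter via metric compression. *STOC*, 2019.
- Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.*, 1967.
- Robertson, Seymour. Graph minors V: Excluding a planar graph. *JCTB*, 1986.
- Robertson, Seymour. Graph minors XVI: Excluding a non-planar graph. *JCTB*, 2003.
- Rónyai, Babai, Ganapathy. On the number of zero-patterns of a sequence of polynomials. *JAMS*, 2001.
- Zheng, Prigan. Faster planar diameter using pseudoline envelopes. arXiv:2611.05019, 2026.

## A. Appendix

### A.1 Proof of Lemma 4.1

An outcome names a node of the search tree. It says of each value, separately, whether it is at that node, in its left subtree or in its right subtree. The pairs giving that outcome therefore form a product set. A fixed value has $O(\log L)$ ancestors, so it takes part in $O(\log L)$ outcomes. Induction on the number of probes finishes the proof. ∎

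### A.2 Proof of Lemma 4.3

For each hub $c$, fix a spanning forest $F_c$ rooted at the ports whose root paths attain $h(c,\cdot)$. Let $r_c(z)$ be the root of $z$. Join all ports to one new vertex outside the disk. This turns $F_c$ into a plane tree. Let $\prec_c$ be its planar preorder, oriented so that the ports are visited in order. The vertices rooted in an interval of ports form an interval of $\prec_c$.

Fix $\omega$. After a tiny perturbation consistent with the tie-breaking, we may assume that there are no ties. The triangle inequality gives:

**(M)** If $z$ lies on the root path of $b$ in $F_c$ and $y$ beats $c$ at $z$, then $y$ beats $c$ at $b$.

**Zones.** Take the port intervals given by tameness, and let $N(J)$ be the set of winners on the interval $J$. Put a vertex $z$ with winner $y$ in the *zone* of the interval containing $r_y(z)$. By (M), its whole root path in $F_y$ is won by $y$ and lies in the same zone. In particular, all winners in zone $J$ belong to $N(J)$.

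Join consecutive ports along the circle. The zones are now disjoint connected sets in a planar graph. Writing $\deg J$ for the number of zones adjacent to zone $J$, we get $\sum_J\deg J=O(\tau)$.

**Exits.** Fix $J$ and $c\in N(J)$. For an inner vertex $b$ with $r_c(b)\in J$, its *exit* is the first vertex outside zone $J$ on its root path in $F_c$, if there is one. Label $b$ by the zone of its exit.

We claim that the labels, read in the order $\prec_c$, contain no subsequence $J',J'',J',J''$ with $J'\ne J''$. Suppose they do, with exits $z_1,\dots,z_4$. Subtrees below distinct exits are disjoint preorder intervals, so these four exits are distinct and occur in this order.

Contract the subtree formed by the new vertex and all proper ancestors of the $z_i$. This subtree avoids zones $J'$ and $J''$, and the edges to $z_1,\dots,z_4$ leave it in that cyclic order. Join $z_1$ to $z_3$ within zone $J'$, and $z_2$ to $z_4$ within zone $J''$. We obtain two plane cycles that meet in one point and cross there, which is impossible.

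A sequence on $n$ symbols with no such alternation has at most $2n$ runs. Hence the inner vertices rooted in $J$ split into at most $2\deg J+1$ intervals $I$, each carrying at most one label $J'$. Put $J'=J$ if there is no label. For each $I$, create a record with hub $c$, list $N=N(J)\cup N(J')$, and the endpoints of $J'$ as $j_1,j_2$. This gives $O(\tau)$ records in total.

**(R1).** If $c$ wins at $b$, it wins at $r_c(b)$ by (M). So $c\in N(J)$ for the interval $J\ni r_c(b)$, and $b$ is covered. Disjointness holds by construction.

**(R2).** If $b$ is in zone $J$, its winner is in $N(J)$. Otherwise $b$ has an exit $z$, whose winner $y$ is in $N(J')$. We have $y\ne c$, because $r_y(z)\in J'$ while $r_c(z)\in J$. Thus $y$ beats $c$ at $z$, and by (M) also at $b$.

**(R3).** The winner at $b$ is not in $N$, so $b$ is outside zone $J$. Take $z$ and $y$ as above, and define two walks ending at $b$:

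- $\Pi_1$ follows $F_y$ from $q_1=r_y(z)\in J'$ to $z$, and then follows $F_c$ to $b$.
- $\Pi_2$ follows $F_x$ from $q_2=r_x(b)$ to $b$.

By (M), $x$ beats all of $N$ at $q_2$. Hence $q_2\notin J\cup J'$.

Let $b'\in I$ be won by $c$. Let $s$ be a vertex of $\Pi_1$ or $\Pi_2$, and put $u=y$ or $u=x$ respectively. Then
$$\omega_u+h(u,s)+\delta(s,b)<\omega_c+h(c,b),$$
$$\omega_c+h(c,b')\le\omega_u+h(u,s)+\delta(s,b').$$
Adding these gives
$$\varphi_s(b)<\varphi_s(b')\qquad\text{for all }s\in\Pi_1\cup\Pi_2.\tag{1}$$
For $s$ on the root path of $b'$ in $F_c$, we have instead $\varphi_s(b')=-h(c,s)\le\varphi_s(b)$. That root path, which starts in $J$, therefore avoids $\Pi_1\cup\Pi_2$.

If $J$ lies between $q_1$ and $q_2$ in the port order, put $p=1$. Otherwise put $p=\mathrm{mid}(j,q_2)$, where $j$ is the endpoint of $J'$ nearer to $q_2$. In both cases $p$ does not depend on $b'$, and it lies on the closed arc from $q_1$ to $q_2$ that misses $J$.

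By planarity, any connected subgraph containing $p$ and a port of $J$ meets $\Pi_1\cup\Pi_2$. So a shortest path from $p$ to $b'$ meets $\Pi_1\cup\Pi_2$, say at $s$. By (1),
$$\varphi_p(b)\le\delta(p,s)+\varphi_s(b)<\delta(p,s)+\varphi_s(b')=\varphi_p(b').\qquad∎$$

### A.3 Proof of Lemma 4.4

Give each inner vertex $a$ the records for the weights $\omega=h(\cdot,a)$. The hubs are ranked in the same way at $b$ under the weights of $a$ as at $a$ under the weights of $b$.

Fix a hub $c$. The rows are the pairs $(a,\rho)$, where $\rho$ is a record of $a$ with hub $c$. The columns $(b,\sigma)$ are defined likewise. For a row and a port $p$, put
$$\theta_\rho(p)=\min\{\varphi_p(b'):b'\in I_\rho,\ w(a,b')=c\},$$
with $\min\emptyset=\infty$. Accept a row and a column if they pass all of these tests:

1. $b\in I_\rho$ and $a\in I_\sigma$.
2. No hub of $N_\rho\cap N_\sigma$ beats $c$ for the pair $(a,b)$.
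3. For each $x\in N_\sigma$ and each of the three ports $p$ that (R3) lists for $\rho,b,x$, we have $\varphi_p(b)\ge\theta_\rho(p)$.
4. The same as test 3, with the row and the column exchanged.

These tests take $O(1)$ probes. Test 1 compares positions with interval endpoints. In test 2, probes between list entries reveal the common hubs. For each common hub $x$, another probe compares $h(x,a)-h(c,a)$ with $h(c,b)-h(x,b)$. In test 3, the row supplies $j_1$ or $j_2$ and the column supplies $r_x(b)$, so one probe reveals $p$. A second probe then compares $\theta_\rho(p)$ with $\varphi_p(b)$.

If $w(a,b)=c$, then by (R1) exactly one pair $(\rho,\sigma)$ passes test 1. It passes the other tests by definition.

Now suppose $w(a,b)\ne c$ and test 1 is passed. Let $x$ be the best hub of $N_\rho\cup N_\sigma$ for $(a,b)$. By (R2), $x$ beats $c$.

- If $x$ is in both lists, test 2 fails.
- If $x\in N_\sigma\setminus N_\rho$, then $x$ beats all of $N_\rho$, and test 3 fails by (R3).
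- If $x\in N_\rho\setminus N_\sigma$, test 4 fails in the same way.

Apply Lemma 4.1, keep the accepted product sets, and forget the records. The resulting sets partition $\{(a,b):w(a,b)=c\}$. Each vertex has $O(\tau)$ records over all hubs, so it occurs in $\tilde O(\tau)$ sets. ∎

### A.4 Proof of Lemma 4.6

We need one consequence of excluding a minor.

**Lemma A.1.** *In a graph excluding a fixed minor, let $P$ be a path and let $W_1,\dots,W_k$ be disjoint connected sets avoiding $P$. Suppose each vertex of $P$ lists $O(1)$ of the sets adjacent to it. Then $P$ splits into at most $k+1$ subpaths, each listing $O(1)$ sets in total.*

*Proof.* For some constant $\mu$, every simple minor of the graph has at most $\mu$ edges per vertex (Mader, 1967). Scan $P$, closing a subpath as soon as it lists at least $2\mu$ sets. Suppose $s$ subpaths are closed. Contracting them and the sets $W_i$ gives $2\mu s\le\mu(s+k)$, so $s\le k$. ∎

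Put $k=|C|$ and $g=|C_1|$. Note that $|S|=O(k)$.

**Step 1: reduction to a chart.** Let $\ell(u,v)=d(u,v)$ for vertices of $G$, and let $\ell(u,v)=\mathrm{diam}(G)$ if either vertex is new. Use $\ell$ as the edge length in $\hat G$, and let $\hat d$ be the resulting distance. For $c\in S$ and $v\in V(G)$, put
$$\hat h(c,v)=\min_{z\in\Gamma_v}\big(\hat d(c,z)+\ell(z,v)\big).$$
We always have $\hat h(c,v)\ge d(c,v)$. Equality holds if some shortest $c$–$v$ path avoids $Z$. Indeed, the successive vertices of $U$ on that path are adjacent in $\hat G$, and the last one lies in $\Gamma_v$.

We will build an $O(kg)$-tame chart of polynomial size in which each $v$ has an inner vertex $v^*$ with $h(c,v^*)-\hat h(c,v)$ independent of $c$.

This is enough. Suppose $S\cup Z$ separates $(a,b)$. A shortest $a$–$b$ path either meets $Z$, or avoids $Z$ and meets $S$. In the second case $\min_c(\hat h(c,a)+\hat h(c,b))=d(a,b)$, so $w(a^*,b^*)$ lies on a shortest path.

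Take the partition of Lemma 4.4. Within each product set, one probe on the names of the components of $G-(S\cup Z)$ selects the separated pairs. Here the vertices of $S\cup Z$ get one special name as rows and another as columns. Another $O(1)$ probes select a vertex of $Z\cup\{w(a^*,b^*)\}$ minimizing $d(a,\cdot)+d(\cdot,b)$. Lemma 4.1 gives the claimed load. If $S$ is empty, these probes alone suffice.

**Step 2: cutting the surface.** We use a tree-cotree construction (Eppstein, 2003). Let $K$ consist of $\partial T$, the edges between faces of different classes, and the vertices of $C$. Every vertex of $K$ outside $C_1$ has degree at least two in $K$, so $|V(K)|-|E(K)|\le g$.

Let $F$ be a shortest-path forest of $T$ rooted at $V(K)$. Since $F$ is obtained by repeatedly attaching pendant edges to $K$, it disconnects no class. Choose a dual spanning tree of each class that crosses no edge of $K\cup F$. Let $R$ be the set of edges outside $K\cup F$ that these trees do not cross. With $n_0\le4$ classes, Euler's formula gives
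$$|R|=|V(K)|-|E(K)|+n_0-\chi.$$
Thus $|R|=O(g)$. Since $|R|\ge0$, the formula also shows that $K$ has $O(k)$ edges outside $\partial T$.

Let $K'$ consist of $K$, $R$, and the root paths in $F$ of the ends of the edges in $R$. Gluing the triangles along the dual trees gives $n_0$ disks. Next glue along the edges of $F$ outside $K'$, leaves first. Each such step identifies two consecutive boundary edges and leaves a disk. No disk closes up, because $K'$ has at least two vertices.

So cutting $T$ along $K'$ gives $n_0$ disks, whose boundary vertices are the copies of the vertices of $K'$. Moreover, $|E(K')|-|V(K')|=n_0-\chi=O(1)$.

**Step 3: the chart.** Place the disks side by side, with every edge usable in both directions. Give each boundary copy of a vertex $z$ a port $q$, attached by an arc of length zero, with $e(c,q)=\hat d(c,z)$.

Every copy of every $z\in V(T)$ now has $h$-value $\hat d(c,z)$. The lower bound is the triangle inequality. The upper bound is immediate for $z\in K'$. For $z\notin K'$, a shortest $c$–$z$ path in $\hat G$ meets $K'$, and after its last vertex in $K'$ it stays in one disk.

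If $\Gamma_v$ is a bag, let $v^*$ be a new vertex with its own port $q$, attached by an arc of length zero, and put $e(c,q)=\hat h(c,v)$. Order these ports vortex by vortex, following the bags.

Now consider all $v$ whose gate is a given face $z_1z_2z_3$. Take unit vectors $\mathbf u_1,\mathbf u_2,\mathbf u_3\in\mathbb R^2$ at angles of $120^\circ$. There are $v^*\in\mathbb R^2$ and $s_v\in\mathbb R$ with
$$\ell(z_i,v)=\langle\mathbf u_i,v^*\rangle+s_v\qquad(i=1,2,3).$$
Choose $D$ so large that all these points lie in the interior of the equilateral triangle $\{x:\langle\mathbf u_i,x\rangle\ge-D,\ i=1,2,3\}$. Draw the perpendiculars from the three sides to each $v^*$, directed towards $v^*$. Turn intersections into vertices and use Euclidean lengths. Place this drawing inside the face, and join $z_i$ to all feet on side $i$ by arcs of length zero.

A perpendicular is a shortest route from its side. So the distance from $z_i$ to $v^*$ inside the drawing is $D+\langle\mathbf u_i,v^*\rangle$. No arc leaves the drawing. Hence $h(c,v^*)=\hat h(c,v)+D-s_v$, and the earlier values of $h$ are unchanged.

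Finally, add very long non-crossing arcs to make the inner graph strongly connected. This does not change $h$.

**Step 4: tameness.** Fix $\omega$, and define winners in $\hat G$ using $\omega_c+\hat d(c,\cdot)$. As in (M), a hub that wins at $z$ also wins along every shortest path from itself to $z$. So the set won by each hub, its *cell*, is connected.

*Vortices.* For a vortex on $z_1,\dots,z_s$, add a new path $z'_1\dots z'_s$ and join $z'_i$ to all of $Y_{z_i}$. This enlarges each bag by at most two vertices. Graphs made of a bounded-genus part and boundedly many vortices with bounded bags exclude a fixed minor (Joret & Wood, 2013).

Apply Lemma A.1, with $z'_i$ listing the cells that meet $Y_{z_i}$. It splits the vertices of $\partial T$ into $O(k)$ subpaths, each with $O(1)$ winners on all its bags. If $\Gamma_v$ is a bag, the winner at the port of $v^*$ also wins at a vertex of that bag. So these ports split into $O(k)$ intervals with $O(1)$ winners each.

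*Cutting paths.* Call these subpaths, and the single vertices of $C\setminus\partial T$, *bases*. The $O(k)$ bases are connected, partition $V(K)$, and have $O(1)$ winners each.

Fix a shortest-path tree of $\hat G$ from each hub. From a vertex of $T\setminus K$, follow the tree of its winner towards the root until $K$ is first reached. This *chain* stays in $T$ and has a single winner.

Let $P$ be one of the $O(g)$ root paths added to $K'$, with its root removed. For a base $J$, let $W_J$ consist of $J$ and all vertices whose chains reach $J$ without meeting $P$. These sets are disjoint, connected and avoid $P$. Call $v\in P$ an *entry* if its chain meets $P$ only in $v$. Let an entry list the set $W_J$ containing the next vertex of its chain. By Lemma A.1 applied in $T$, the path $P$ splits into $O(k)$ subpaths, each with $O(1)$ winners at its entries.

For any $v\in P$, let $v'$ be the last vertex of $P$ on its chain. Then $v'$ is an entry. As $P$ is shortest in $T$, we may replace the chain between $v$ and $v'$ by $P[v,v']$. So all of $P[v,v']$ has the same winner. The winner at $v$ therefore occurs at an entry or at an end of the subpath containing $v$. Each subpath thus has $O(1)$ winners.

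*Disk boundaries.* We have covered $K'$ by $O(kg)$ paths with $O(1)$ winners each, counting each leftover edge as a path. Mark the ends of these paths and all vertices of degree at least three in $K'$. Every leaf of $K'$ is such an end, and $\sum_v(\deg_{K'}v-2)=O(1)$. So the marked vertices have total degree $O(kg)$.

The disk boundaries therefore visit marked vertices $O(kg)$ times. Between consecutive visits they stay on one covering path. Hence the chart is $O(kg)$-tame. ∎

### A.5 Proof of Theorem 3.3

We treat the pairs in $X\times X$ recursively, starting from $X=V(G)$. The graph $G$ never changes. Restricting a hub partition to $X\times X$ does not increase its load. In each call, choose a part $U$ such that every branch contains at most $|X|/2$ vertices of $X$. Every tree-decomposition has such a part.

**Part 1.** The dual graph of $T$ has a spanning tree in which every tree edge defines a cut of $O(\sqrt L)$ dual edges. The following recursion for this fact is as in Kolman (2024).

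The dual graph has degree at most three and excludes a fixed minor. By Alon et al. (1990), any connected subgraph with $n\ge2$ vertices has $O(\sqrt n)$ edges whose removal leaves components of size at most $2n/3$. Build spanning trees of these components recursively, and join them using removed edges. Deleting an edge of the resulting tree splits at most one component. So the largest cut size satisfies $t(n)\le t(2n/3)+O(\sqrt n)$, which gives $t(n)=O(\sqrt n)$.

Give each gate a *home face*: the gate itself if it is a face, and a face containing $z$ if it is $Y_z$. Place each $v\in X$ on the home face of $\Gamma_v$. Choose a face $\Delta$ whose removal from the dual spanning tree leaves subtrees carrying at most $|X|/2$ vertices each.

Apply Lemma 4.6. The classes are $\{\Delta\}$ and these at most three subtrees, and $C_1=V(\Delta)$. Then $|C|=O(\sqrt L)$, so the pairs separated by $S\cup Z$ are covered with load $\tilde O(\sqrt L)$.

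We claim that each component $Q$ of $G-(S\cup Z)$ contains at most $|X|/2$ vertices of $X$. This is clear if $Q$ is a branch, so suppose that $Q$ meets $U$. Give each gate the class of its home face.

All faces at a vertex of $T$ outside $C$ have one class, other than $\{\Delta\}$. If $u\in Q\cap U$ lies in some bags, their indices form a subpath of $\partial T$. This subpath avoids $C$, and it contains $u$ when $u\in V(T)$. Consecutive vertices on it share a face. Hence all gates containing $u$ have one class, other than $\{\Delta\}$.

Two vertices of $Q\cap U$ that are adjacent, or adjacent to the same branch, share a gate. The gate of each branch inside $Q$ contains a vertex of $Q\cap U$. So all gates $\Gamma_v$ with $v\in Q$ have their home faces in a single subtree, which proves the claim.

Recurse on each nonempty $X\cap Q$. Every vertex takes part in $O(\log L)$ calls, so the total load is $\tilde O(\sqrt L)$.

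**Part 2.** Let $S_0$ be the given set of $r\ge1$ vertices. Apply Lemma 4.6 with a single class. For each $s\in S_0$, put into $C_1$ the vertices of $\Gamma_s$ if it is a face, or $z$ if $\Gamma_s=Y_z$. Add two arbitrary vertices of $T$ as well. The load is $\tilde O(r^2)$. One more probe keeps only the pairs that are also separated by $S_0$.

Any remaining pair separated by $S_0$ lies in a component $Q$ of $G-(S\cup Z)$ that contains some $s\in S_0$. This $s$ is not in $U$, since $S_0\cap U\subseteq S\cup Z$. All neighbours of its branch lie in $S\cup Z$, so $Q$ is that branch. Recurse on these sets $X\cap Q$, which have size at most $|X|/2$. ∎

### A.6 Proof of Theorem 3.4

A hub partition of load $\lambda$ satisfies $\sum(|A|+|B|)\le2\lambda L$ and $\sum|A||B|\le L^2$.

**Weighted graphs.** Consider a block with sides $p\le q$. At most one row and one column are at distance zero from the hub, and we handle these directly. Cutting the rest into squares gives cost $\tilde O(qp^{\gamma-1})$. By considering $p\le\sqrt L$ and $p>\sqrt L$ separately,
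$$qp^{\gamma-1}\le qL^{(\gamma-1)/2}+pqL^{(\gamma-2)/2}.$$
Summing over the blocks of Theorem 3.3(1) gives $\tilde O(L^{1+\gamma/2})$.

**Unweighted graphs.** Suppose $A\cup B$ has diameter at most $D$, where $D\ge1$. On each side, the distances to the hub are integers in an interval of length $D$. After merging equal distances, the block is a submatrix of a Hankel matrix of order $D+1$. Using either direct multiplication or the FFT, its cost is
$$\tilde O\big(\min\{pq,\ p+q+D\}\big)=\tilde O\big((p+q)\sqrt D\big).$$
So blocks of diameter at most $D$ and total load $\lambda$ cost $\tilde O(L\lambda\sqrt D)$.

We now use region growing (Awerbuch, 1985). For a scale $2^i$, grow a breadth-first ball in the remaining graph until the next layer has at most $2^{-i}$ times as many vertices as the ball. Remove the ball and that layer, and repeat. The removed layers contain at most $L/2^i$ vertices, and each ball has radius $O(2^i\log L)$.

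Let $S_i$ be the union of the removed layers over all scales at least $2^i$. Then $S_i\supseteq S_{i+1}$ and $|S_i|\le2L/2^i$. The components of $G-S_i$ have diameter $\tilde O(2^i)$.

Choose $i_0$ with $2^{i_0}=\Theta(L^{3/4})$. For the pairs not separated by $S_{i_0}$, restrict the partition of Theorem 3.3(1) to each component of $G-S_{i_0}$. This costs $\tilde O(L\cdot L^{1/2}\cdot L^{3/8})=\tilde O(L^{15/8})$.

Every other pair is separated by $S_i$ but not by $S_{i+1}$ for a unique $i\ge i_0$. Apply Theorem 3.3(2) to $S_i$ and restrict to the components of $G-S_{i+1}$. This costs $\tilde O(L^32^{-3i/2})$. The sum over $i\ge i_0$ is $\tilde O(L^{15/8})$. ∎

### A.7 Proof of Theorem 3.1

If $f$ is constant on all positive distances, the mask is a diagonal matrix plus a matrix of rank at most one. The other upper bounds follow from Theorem 3.4.

A large connected graph has a long path or a vertex of large degree. So $\mathcal G$ contains all paths or all stars. Consider $[f(x_i+y_j)]$, with repeated values merged at cost $O(n)$. It is a submatrix of the mask of a star with edge lengths $x_i$ and $y_j$. It is also a submatrix of the mask of a path through the points $-x_i$ and $y_j$ of the real line. Weighted tractability therefore forces $f$ to admit an exponent below 2.

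It remains to treat the class of all graphs with non-constant $f$. We first find $x,y$ with $f(x)\ne f(y)$ such that every $n\times n$ matrix with entries $f(x),f(y)$ occurs in a mask with $L=O(n)$.

- In the weighted case we can choose $x<y\le2x$, since otherwise $f$ is constant on $(0,\infty)$. Use a complete graph with edge lengths $x$ and $y$.
- In the unweighted case choose $y=x+1$. Take any bipartite graph, add a universal vertex, and attach a path of length $x-1$ to each vertex of one side.

Consider programs with $s\le L^2$ operations. They have at most $(L+s)^{2s+L}$ wirings. For each wiring, the matrix entries are polynomials of degree at most $s$ in $2s$ constants.

Any $N$ polynomials of degree at most $s$ in $2s$ variables have at most $\binom{Ns+2s}{2s}$ zero-patterns (Rónyai et al., 2001). Apply this to the $n^2$ relevant entries minus $f(x)$. The programs realize at most $2^{O((s+L)\log L)}$ of the $2^{n^2}$ matrices. Hence some mask has cost $\Omega(L^2/\log L)$. ∎

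### A.8 Proof of Theorem 5.1

**Case 1.** The class has bounded treewidth (Robertson & Seymour, 1986). In the recursion of Sec. A.5, take $|U|=O(1)$. A constant number of probes select the pairs separated by $U$ and their best hub in $U$. Recursing on the branches gives load $\tilde O(1)$.

**Case 2.** The upper bound is Theorem 3.3. For the lower bound, take the $2n\times2n$ grid. Give vertical edges length 1, and give horizontal edges in row $i$ length $1+i/(2n)^2$. Call $(i,j)$ a source if $i,j\le n$, and call $(i',j')$ a sink if $i',j'>n$.

A monotone path exceeds its number of edges in length by less than 1, and any other path uses at least two more edges. So the unique shortest path from a source to a sink follows the source's row and then the sink's column.

In any block, therefore, all sources lie in the hub's row or all sinks lie in the hub's column. The block covers at most $n(|A|+|B|)$ of the $n^4$ source-sink pairs. Summing over the blocks gives load at least $n/8=\Omega(\sqrt L)$.

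**Case 3.** Singleton blocks give load $O(L)$. In the unweighted complete graph, a block with hub $c$ has $A=\{c\}$ or $B=\{c\}$. It covers at most $|A|+|B|$ pairs, so the load is $\Omega(L)$. ∎
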